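# THE VARIANCE PROXY OF ROUNDED DENOISERS: AN AVALANCHE UNDER STOCHASTIC ROUNDING AND WIDTH-FREE BOUNDS UNDER TRIANGULAR DITHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error certificates for quantized diffusion models take as an input the sub-Gaussian variance proxy of the rounding noise at the output of the denoiser. We determine how this proxy depends on the width $d$ for ReLU networks with $R\ge2$ rounded layers and weights of spectral norm at most one. Under stochastic rounding, its worst-case value is $d^{\,1-2^{2-R}}$, up to a factor $O(R^3\log^2 d)$. The cause is an avalanche started by a single rounding decision. We then show that adding a second uniform variable before each rounding, known as triangular dither, makes the proxy bounded independently of the width at every fixed depth. This holds for every bounded translation-invariant rule whose probabilities have a Lipschitz derivative, and it can fail when the derivative is Hölder of any lower order. Our constant for triangular dither grows very quickly with $R$. For a Gaussian dither we obtain the explicit bound $8R^2$.

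## 1 INTRODUCTION

A diffusion sampler calls a large denoiser many times, and quantization makes each call cheaper. Stochastic rounding (SR) is a common choice for the activations because each rounding is unbiased (Gupta et al., 2015). The rounding errors then pass through the remaining layers and the remaining timesteps.

Anonymous (2026) analyzes their passage through the timesteps and obtains a high-probability radius for the terminal error. That result assumes that the centered error of one call has a sub-Gaussian proxy matrix $\Sigma_k$. The largest eigenvalue of $\Sigma_k$ sets the cost of raising the confidence level. In the experiments of that paper, $\Sigma_k$ is replaced by a sample covariance, and a rigorous treatment is left open.

For Gaussian errors, a network with bounded spectral norms would have a proxy independent of its width. Rounding errors are discrete, however, and their law depends on earlier errors. Gaussian concentration therefore does not apply. We are led to ask: *How large is the variance proxy of a network that is rounded at every layer, and can the rounding rule make it independent of the width?*

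The answer depends on the smoothness of the rounding probabilities as functions of the input. Our contributions are the following.

- **The exponent for stochastic rounding.** The worst-case proxy has order $1,\ d^{1/2},\ d^{3/4},\ d^{7/8},\dots$ at depths $2,3,4,5,\dots$, up to logarithms (Theorem 4.1). After about $\log_2\log d$ layers, one output coordinate can fluctuate by order $\sqrt d$ grid steps.
- **Width-free bounds for smooth rules.** Triangular dither has the same worst-case variance per rounding as SR, yet its proxy is bounded uniformly in $d$ (Theorem 4.3). The smoothness hypothesis is optimal in the Hölder scale (Section 5.1).
- **A proxy that needs no estimation.** These bounds supply a valid $\Sigma_k$ for the diffusion certificate at every state (Corollary 4.5).

## 2 RELATED WORKS

### 2.1 Certificates for Quantized Diffusion Models

We use Theorem 4.2 of Anonymous (2026) in the following form. Let
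$$x_{k+1}=F_k(x_k),\qquad X_{k+1}=F_k(X_k)+\bar\xi_k+\xi_k,\qquad X_0=x_0,$$
where $F_k$ is $\rho_k$-Lipschitz and $\bar\xi_k$ is determined by the past $\mathcal F_k$. Assume $\mathbb E[e^{\langle\eta,\xi_k\rangle}\mid\mathcal F_k]\le e^{\eta^\top\Sigma_k\eta/2}$ for all $\eta$, together with deterministic bounds $\|\bar\xi_k\|\le\beta_k$, $\operatorname{tr}\Sigma_k\le\tau_k^2$ and $\lambda_{\max}(\Sigma_k)\le\ell_k$. Put $G_k=\prod_{k<j<N}\rho_j$. Then, with probability at least $1-\delta$,
$$\|X_N-x_N\|\le\sum_kG_k\beta_k+\Big(\sum_kG_k^2\tau_k^2\Big)^{1/2}+\Big(2\log\tfrac1\delta\sum_kG_k^2\ell_k\Big)^{1/2}.\tag{1}$$
Only Corollary 4.5 relies on (1).

### 2.2 Stochastic Rounding and Dither

Martingale bounds for SR are well developed in numerical linear algebra (Connolly et al., 2021; El Arar et al., 2026). For ReLU networks, Lemma 8 of arXiv:2612.34793 follows the standard deviation through the layers, assuming that rounding never changes the sign of a preactivation. We make no such assumption.

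Triangular dither is classical in signal processing, where it makes the error variance independent of the signal (Gray & Stockham, 1993; Wannamaker et al., 2000). We know of no earlier dimension-free concentration theorem for networks that use it. The square-root growth behind our lower bound resembles the spread of perturbations in networks of threshold units (van Vreeswijk & Sompolinsky, 1998).

### 2.3 Concentration of Measure

Convex Lipschitz functions of independent bounded variables concentrate independently of the dimension (Talagrand, 1995). This settles SR for $R\le2$, since the conditional mean of the output is then a difference of two such functions. Without convexity, a 1-Lipschitz function on the cube can have variance of order $\sqrt d$ (Ledoux & Talagrand, 1991). For $R\ge3$, boundedness of the errors gives the proxy bound $O(R^2d)$.

Our upper bound for SR starts from the coupling of Marton (1996). Our argument for Gaussian dither follows the Markov chain method of Djellout et al. (2004).

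## 3 PROBLEM FORMULATION AND PRELIMINARIES

### 3.1 Problem Formulation

A *rounding rule* assigns to each $z\in\mathbb R$ a random integer $Q(z)$. It is applied with fresh randomness in every coordinate and layer. We study the network
$$Y_0=0,\qquad Z_r=W_rY_{r-1}+b_r\in\mathbb R^d,\qquad Y_r=Q(Z_r)_+,\qquad r=1,\dots,R,\tag{2}$$
where $\|W_r\|\le1$ and the biases are arbitrary. The input is absorbed into $b_1$, and the grid step is the unit of length.

With $U,U'$ independent and uniform on $[0,1)$, the two main rules are
$$Q_{\rm SR}(z)=\lfloor z+U\rfloor,\qquad Q_{\rm tri}(z)=\lfloor z+U+U'-\tfrac12\rfloor .$$
Both have mean $z$. The first has variance at most $1/4$, and the second has variance exactly $1/4$. Since $Q_{\rm SR}(z)_+=Q_{\rm SR}(z_+)$, model (2) includes the usual stochastic rounding of ReLU activations.

**Assumption 3.1 (Smooth Rule).** *We have $\mathbb P(Q(z)=n)=\varphi(z-n)$, where $\varphi$ vanishes outside $[-B,B]$ and has a $K$-Lipschitz derivative on $\mathbb R$.*

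Triangular dither satisfies this assumption, with $\varphi$ the quadratic B-spline, $B=3/2$ and $K=2$. SR does not, since it has $\varphi(t)=(1-|t|)_+$.

Let $\mathsf v(X)$ be the least $v$ such that $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2v/2}$ for all real $\lambda$. It is at least the variance of $X$. Our goal is to estimate
$$\ell_Q(d,R)=\sup\ \mathsf v(\langle a,Y_R\rangle),$$
where the supremum is over all networks (2) and all $\|a\|\le1$.

### 3.2 Mathematical Preliminaries: Variance Proxies

We use four standard facts. The first three are in Boucheron et al. (2013), where (F3) follows from Theorem 6.7 applied to $\pm f$. The last is in Bakry et al. (2014, Chapter 5).

- **(F1)** If the increments of a martingale have conditional proxies at most constants $v_r$, then their sum has proxy at most $\sum_rv_r$.
- **(F2)** If $\mathbb P(|X-\mathbb EX|\ge t)\le6e^{-t^2/V}$ for all $t>0$, then $\mathsf v(X)\le CV$.
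- **(F3)** Let $q$ have independent coordinates. Suppose that $\sum_i\sup_n(f(q)-f(n,q_{-i}))^2\le v$ always holds, with $n$ ranging over the support of $q_i$. Then $\mathbb P(|f(q)-\mathbb Ef(q)|\ge t)\le2e^{-t^2/(2v)}$.
- **(F4)** Under a density $e^{-\Psi}$ with $\nabla^2\Psi\succeq I/v$, every 1-Lipschitz function has proxy at most $v$.

## 4 METHOD

### 4.1 The Avalanche under Stochastic Rounding

**Theorem 4.1 (Proxy of Stochastic Rounding).** *There are absolute constants $c,C>0$ such that, for all $d,R\ge2$,*
$$c\,d^{\,1-2^{2-R}}\ \le\ \ell_{\rm SR}(d,R)\ \le\ C\,R^3(\log d)^2\,d^{\,1-2^{2-R}}.$$
*The lower bound also holds for the variance.*

*Sketch of Proof.* The details are in Appendices B and C.

- A rotation spreads $n$ active units over all $d$ coordinates, each of size about $\sqrt{n/d}$. SR turns these into about $\sqrt{nd}$ active units. Iterating from one random bit gives the lower bound.
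- For the upper bound, we couple two runs and measure their separation by a cost that is larger near the grid points. A periodic test function shows that one layer takes the cost $\mathcal C$ to at most about $\sqrt{d\,\mathcal C}\log d$.
- Marton's coupling starts this recursion. Jensen's inequality handles the last layer with no further loss.

The lower bound uses only the behavior of the rule where a unit first becomes active.

**Proposition 4.2 (Avalanche).** *Let $1\le\alpha<2$ and $0<c_0\le1$. Suppose that, for some $b\in\mathbb R$,*
$$Q(b)\le0\ \text{ a.s.},\qquad\mathbb P(Q(b+u)\ge1)\ge c_0\min(u,1)^\alpha\quad\text{for all }u>0.\tag{3}$$
*Fix $z^*\in\mathbb R$ and let $p=\mathbb P(Q(z^*)\ge1)$. There is $c=c(\alpha,c_0)>0$ such that, whenever $R\le c\,d^{1-\alpha/2}$, some network (2) and some unit vector $a$ satisfy*
$$\mathbb P(\langle a,Y_R\rangle=0)\ge1-p,\qquad\mathbb P\big(\langle a,Y_R\rangle\ge c\,d^{\,1/2-(\alpha/2)^{R-1}}\big)\ge p/2 .$$

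### 4.2 Width-Free Bounds for Smooth Rules

**Theorem 4.3 (Width-Free Proxy).** *Under Assumption 3.1, and in particular for triangular dither,*
$$\sup_d\ \ell_Q(d,R)\le C(R,B,K)<\infty\qquad\text{for every }R.$$
*The same bound holds if the ReLU in (2) is replaced by any 1-Lipschitz activation.*

*Sketch of Proof.* The details are in Appendix D. We work backwards through the conditional means of the output.

- A bound on their Lipschitz constants would not give concentration on a lattice. We keep a stronger property: around each point, the increments are controlled by one quadratic form of bounded trace.
- Moving the input of the rule by $w$ changes the output law in two ways. It multiplies the law by a factor with bounded second moment, and it relocates coordinate $j$ with total weight $O(w_j^2)$. Both effects preserve the property.
- The bounded trace gives a bounded discrete gradient, so (F3) applies at each layer.

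The constant from this proof is a tower of exponentials of height $O(R)$. An unbounded dither gives a much smaller one.

**Proposition 4.4 (Gaussian Dither).** *Let $Q(z)=\lfloor z+\varsigma g+U\rfloor$, with $g$ an independent standard normal variable and $\varsigma\ge1$. For every $d$ and every 1-Lipschitz activation,*
$$\ell_Q(d,R)\le\tfrac73R\,\varsigma^2\exp\!\big(9R/(8\varsigma^2)\big).$$
*In particular, $\varsigma^2=R$ gives $\ell_Q(d,R)\le8R^2$.*

### 4.3 Error Certification

Suppose that the random part of sampler step $k$ is $\gamma_kA_kY_R$. Here $A_k$ is a $d\times d$ matrix of norm at most one, and $\gamma_k$ collects the sampler coefficient and the grid step. The network uses a rule $Q_k$ fixed in advance, and its first bias may be any function of $X_k$.

**Corollary 4.5.** *The matrix $\Sigma_k=\gamma_k^2\,\ell_{Q_k}(d,R)\,I$ is a valid conditional proxy at every state. Under the other hypotheses of (1), with probability at least $1-\delta$,*
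$$\|X_N-x_N\|\le\sum_kG_k\beta_k+\Big(\sqrt d+\sqrt{2\log(1/\delta)}\Big)\Big(\sum_kG_k^2\gamma_k^2\,\ell_{Q_k}(d,R)\Big)^{1/2}.$$

*Proof.* Apply the definition of $\ell_{Q_k}$ in the direction $A_k^\top\eta$, and substitute into (1). ∎

For smooth rules at fixed depth, the proxy thus contributes no power of $d$ to the confidence term of (1). For SR, Theorem 4.1 gives networks for which every valid proxy has $\lambda_{\max}(\Sigma_k)\ge c\gamma_k^2d^{\,1-2^{2-R}}$.

## 5 EXAMPLES

### 5.1 The Smoothness Threshold

For $1<\alpha\le2$, let $Q_\alpha(z)=\lfloor z+U+V\rfloor$, where $V+\frac12$ is an independent $\mathrm{Beta}(\alpha-1,\alpha-1)$ variable. These rules are unbiased and have error at most $3/2$. The rule $Q_2$ is triangular dither. The derivative
$$\varphi'(t)=\mathbb P(-1<t+V<0)-\mathbb P(0<t+V<1)$$
is Hölder of order $\alpha-1$. Condition (3) holds with $b=-1/2$, because for $0<u\le1$,
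$$\mathbb P(U+V\ge\tfrac32-u)\ge\mathbb P(U\ge1-\tfrac u2)\,\mathbb P(V\ge\tfrac12-\tfrac u2)\ge c_0u^\alpha .$$
Choose $z^*$ with $p=1/2$ in Proposition 4.2. For fixed $R\ge2$ and $d\to\infty$, we obtain the following comparison.

| Rule | Regularity of $\varphi$ | Worst-case proxy |
|---|---|---|
| SR | Lipschitz | $d^{\,1-2^{2-R}}$, up to logarithms |
| $Q_\alpha$, $1<\alpha<2$ | $C^{1,\alpha-1}$ | at least $c\,d^{\,1-2(\alpha/2)^{R-1}}$ |
| Triangular dither | $C^{1,1}$ | bounded |

For every $\alpha<2$ the exponent tends to one as the depth grows. Assumption 3.1 therefore cannot be weakened to any lower Hölder order.

### 5.2 A Bias at the Kink Is Necessary

Triangular dither is biased after the ReLU. The difference $\mathbb EQ_{\rm tri}(z)_+-z_+$ lies in $[0,1/8]$ and vanishes for $|z|\ge1/2$. This bias contributes to $\beta_k$.

Some such bias is unavoidable. Suppose a rule has error at most $B$ and satisfies $\mathbb EQ(z)_+=z_+$ for all $z$. Then $Q(0)\le0$ almost surely, and for $u>0$,
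$$\frac u{u+B}\le\mathbb P(Q(u)\ge1)\le u .$$
Proposition 4.2 applies with $\alpha=1$, $b=0$ and $z^*=1/2$. At each fixed depth, such a rule has at least the exponent of SR.

### 5.3 Replays Can Miss the Avalanche

For SR, take $z^*=p\le1/2$ in Proposition 4.2. With probability at least $1-np$, all of $n$ independent replays give output zero, so the sample variance vanishes.

Let $t=c\,d^{\,1/2-2^{1-R}}$. On at least one of the two events in the proposition, the output is at distance at least $t/2$ from its mean. By Chernoff's bound, the true proxy is at least $t^2/(8\log(2/p))$.

## 6 CONCLUSION

We found the width exponent of the variance proxy under stochastic rounding at every depth. We also showed that one additional uniform variable per rounding removes the dependence on the width, and that the smoothness it provides is at the exact Hölder threshold.

The results concern the worst case over feed-forward networks and do not assert that trained denoisers attain it. The factor $R^3\log^2d$ in Theorem 4.1, the exact exponent for $1<\alpha<2$, and the true depth dependence for triangular dither remain open.

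## REPRODUCIBILITY STATEMENT

No experiments were run. The appendices contain the remaining proofs, which use only the facts stated in Section 3.2 and elementary inequalities.

## A NOTATION

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Scalar functions act coordinatewise. Let $h(u)=\operatorname{dist}(u,\mathbb Z)$. For $z,z'\in\mathbb R^d$, write $t_j=|z_j-z_j'|$ and define, with $0/0=0$,
$$\mathcal C(z,z')=\sum_j\Big(\frac{t_j^2}{h(z_j)+t_j}+t_j^2\Big).$$
For a pair of random vectors with finitely many values, define the two-sided drift $\mathcal B$ by
$$\mathcal B(Y,Y')^2=\mathbb E\big\|\mathbb E[Y'-Y\mid Y]\big\|^2+\mathbb E\big\|\mathbb E[Y'-Y\mid Y']\big\|^2 .$$
For $d\ge2$, put $\kappa=2\log(1+d/2)$, so that $\kappa\ge1$.

## B COUPLING PROPERTIES OF STOCHASTIC ROUNDING

**Lemma B.1 (Rounding Step).** *Let $Y=Q_{\rm SR}(z)_+$ and $Y'=Q_{\rm SR}(z')_+$ use the same uniform variables, and let $\mathcal C=\mathcal C(z,z')$. Then*
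$$\mathcal B(Y,Y')^2\le6\,\mathcal C,\qquad\mathbb E\|Y-Y'\|^2\le\mathcal C+\sqrt{d\,\mathcal C},\qquad\|Y-Y'\|\le\|z-z'\|+\sqrt d .$$

*Proof.* Let $D_j=Y_j'-Y_j$. Its absolute value is at most $|Q_{\rm SR}(z'_j)-Q_{\rm SR}(z_j)|$, which takes values in $\{\lfloor t_j\rfloor,\lceil t_j\rceil\}$ and has mean $t_j$. Hence
$$|D_j|\le t_j+1,\qquad\mathbb E|D_j|\le t_j,\qquad\mathbb ED_j^2\le t_j^2+t_j .$$
The last two claims follow, since $\sum_jt_j^2\le\mathcal C$.

The pairs $(Y_j,Y'_j)$ are independent, so $\mathcal B^2$ is a sum over coordinates. If $h(z_j)\le2t_j$, coordinate $j$ contributes at most $2(t_j^2+t_j)$, while its cost is at least $t_j/3+t_j^2$.

If $h(z_j)>2t_j$, each value of $Y_j$ has probability at least $h(z_j)$. Therefore $|\mathbb E[D_j\mid Y_j]|\le t_j/h(z_j)$, and this conditional mean has second moment at most $t_j^2/h(z_j)$. The same argument applies to $Y'_j$, with $h(z'_j)\ge h(z_j)/2$. The total contribution is at most $3t_j^2/h(z_j)\le6t_j^2/(h(z_j)+t_j)$. ∎

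**Lemma B.2 (Linear Step).** *Let $(Y,Y')$ be any pair with finitely many values, and let $\mathcal B=\mathcal B(Y,Y')$. Put $Z=WY+b$ and $Z'=WY'+b$, where $\|W\|\le1$. Then*
$$\mathbb E\,\mathcal C(Z,Z')\le1+2\kappa\big(\mathbb E\|Y-Y'\|^2+\sqrt d\,\mathcal B\big),\tag{4}$$
$$\|\mathbb EZ'_+-\mathbb EZ_+\|\le\mathcal B.\tag{5}$$

*Proof.* Let $\psi(u)=\int_0^u(h(s)+1/d)^{-1}ds$. Then $\psi(u)=\kappa u+\chi(u)$, where $\chi$ has period one and $|\chi|\le\kappa$. If $t=|u'-u|$, then $h\le h(u)+t$ between $u$ and $u'$. Thus
$$(u'-u)(\psi(u')-\psi(u))\ge\frac{t^2}{h(u)+t+1/d}\ge\frac{t^2}{h(u)+t}-\frac1d .$$
Summing over coordinates gives
$$\mathbb E\,\mathcal C(Z,Z')\le1+(\kappa+1)\,\mathbb E\|Z'-Z\|^2+\mathbb E\langle Z'-Z,\chi(Z')\rangle-\mathbb E\langle Z'-Z,\chi(Z)\rangle .$$
Condition the first inner product on $Y'$ and the second on $Y$. Since $\|\chi(\cdot)\|\le\kappa\sqrt d$, these two terms total at most $\kappa\sqrt{2d}\,\mathcal B$. This proves (4).

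Conditional Jensen gives $\mathbb E(Z'_j)_+\ge\mathbb E(Z_j)_+-\mathbb E|\mathbb E[Z'_j-Z_j\mid Y]|$. The same holds with the two runs exchanged. Hence
$$\big(\mathbb E(Z'_j)_+-\mathbb E(Z_j)_+\big)^2\le\mathbb E\big(\mathbb E[Z'_j-Z_j\mid Y]\big)^2+\mathbb E\big(\mathbb E[Z'_j-Z_j\mid Y']\big)^2 .$$
Summing over $j$ and using $\|W\|\le1$ proves (5). ∎

**Lemma B.3 (Marton's Coupling).** *Let $\mu$ be a product measure on a translate of $\{0,1\}^d$, and let $H=\mathrm{KL}(\nu\|\mu)<\infty$. There is a coupling of $Y\sim\mu$ and $Y'\sim\nu$ with*
$$\mathcal B(Y,Y')^2\le2H,\qquad\mathbb E\|Y-Y'\|^2\le\sqrt{2dH}.$$

*Proof.* We recall the known argument. Generate the pairs $(Y_i,Y'_i)$ in order, each from a maximal coupling of $\mu_i$ and $\nu_i=\nu(\cdot\mid Y'_{<i})$. With $u_i=d\nu_i/d\mu_i$,
$$\mathbb P(Y_i\ne Y'_i\mid Y,Y'_{<i})=(1-u_i(Y_i))_+,\qquad\mathbb P(Y_i\ne Y'_i\mid Y')=(1-1/u_i(Y'_i))_+ .$$
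Taylor's formula gives $(1-u)_+^2+u(1-1/u)_+^2\le2(u\log u-u+1)$. By Jensen's inequality and the chain rule for relative entropy,
$$\sum_i\mathbb E\big[\mathbb P(Y_i\ne Y'_i\mid Y)^2+\mathbb P(Y_i\ne Y'_i\mid Y')^2\big]\le2H .$$
Both claims follow from $|Y_i-Y'_i|\in\{0,1\}$, the second by Cauchy–Schwarz. ∎

## C PROOFS OF THEOREM 4.1 AND PROPOSITION 4.2

### C.1 Upper Bound

Fix $r$ and condition on $Y_{r-1}$. Let $\mu$ be the resulting product law of $Y_r$, and put $f_r(y)=\mathbb E[\langle a,Y_R\rangle\mid Y_r=y]$. We claim that every $\nu$ with $H=\mathrm{KL}(\nu\|\mu)<\infty$ satisfies
$$(\mathbb E_\nu f_r-\mathbb E_\mu f_r)^2\le V(1+H),\qquad V=1200R^2\kappa^2d^{\,1-2^{2-R}}.\tag{6}$$

Couple $Y_r\sim\mu$ and $Y'_r\sim\nu$ by Lemma B.3. For $r=R$ the function $f_r$ is linear, and the left side of (6) is at most $\mathcal B^2\le2H$. For $r=R-1$ we have $f_r(y)=\langle a,(W_Ry+b_R)_+\rangle$, and (5) gives the same bound.

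Now let $r\le R-2$. Continue both runs with common uniform variables, and set
$$x=\frac{1+H}d,\qquad S_j=\min\{1,\ \mathcal C(Z_j,Z'_j)/d\}\quad(j>r).$$
Lemma B.3 and (4) give $\mathbb ES_{r+1}\le1/d+4\kappa\sqrt{2H/d}\le7\kappa\sqrt x$. For the later layers,
$$\mathbb E[S_{j+1}\mid Z_j,Z'_j]\le1/d+9\kappa\sqrt{S_j}.$$
This is trivial when $S_j=1$. Otherwise it follows from Lemma B.1 and (4), because $2(2+\sqrt6)<9$. Since $x\ge1/d$, Jensen's inequality and induction yield
$$\mathbb ES_j\le100\kappa^2x^{2^{r-j}}.\tag{7}$$

We have $\|Y_r-Y'_r\|\le\sqrt d$, so Lemma B.1 gives $\|Z_{R-1}-Z'_{R-1}\|\le R\sqrt d$. The cost at layer $R-1$ is thus at most $2R^2d$, and hence at most $2R^2d\,S_{R-1}$.

Condition on $(Z_{R-1},Z'_{R-1})$. By (5) and Lemma B.1, the squared difference between the two expected outputs is at most six times this cost. With $\theta=2^{r+1-R}$, inequality (7) gives
$$(\mathbb E_\nu f_r-\mathbb E_\mu f_r)^2\le12R^2d\,\mathbb ES_{R-1}\le1200R^2\kappa^2d^{1-\theta}(1+H)^\theta .$$
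Since $2^{2-R}\le\theta\le1$, this proves (6).

Take $\nu$ to be $\mu$ conditioned on one of the events $\pm(f_r-\mathbb E_\mu f_r)\ge t$. If that event has probability $P>0$, then $H=\log(1/P)$, and (6) gives $P\le e^{1-t^2/V}$. By (F2), each of the $R$ increments of the Doob martingale of $\langle a,Y_R\rangle$ has conditional proxy at most $CV$. Fact (F1) completes the proof. ∎

### C.2 Proof of Proposition 4.2

Take $b_1=(z^*,b,\dots,b)$ and $a=\mathbf 1/\sqrt d$. For $r\ge2$, take $b_r=(b,\dots,b)$ and let the $W_r$ be independent Haar orthogonal matrices. Let $n_r$ be the number of nonzero coordinates of $Y_r$.

With probability $1-p$ we have $Y_1=0$. All later layers then vanish, whatever the weights. Otherwise $n_1=1$.

Suppose $n_r\ge1$. Given $Y_r$, the vector $W_{r+1}Y_r$ has the law of $\|Y_r\|\,g/\|g\|$ with $g$ standard normal, and $\|Y_r\|\ge\sqrt{n_r}$. Note that $\mathbb P(g_1\ge0.55)>0.29$. By Chebyshev's inequality, outside an event of probability $C/d$, we have $\|g\|\le1.1\sqrt d$ and at least $d/4$ coordinates of $g$ exceed $0.55$.

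In that case at least $d/4$ coordinates of $W_{r+1}Y_r$ exceed $\frac12\sqrt{n_r/d}$. By (3), $n_{r+1}$ is then a sum of conditionally independent indicators with mean at least
$$\frac{c_0}{16}\,d\,(n_r/d)^{\alpha/2}\ \ge\ \frac{c_0}{16}\,d^{1-\alpha/2}.$$
Chebyshev's inequality again shows that
$$n_{r+1}/d\ge(c_0/32)\,(n_r/d)^{\alpha/2},$$
with total failure probability at most $Cc_0^{-1}d^{\alpha/2-1}$ for this layer.

If $c$ is small and $R\le c\,d^{1-\alpha/2}$, then all layers succeed with probability at least $1/2$, given $n_1=1$. In that case
$$\langle a,Y_R\rangle\ge n_R/\sqrt d\ge(c_0/32)^{2/(2-\alpha)}\,d^{\,1/2-(\alpha/2)^{R-1}}.$$
By averaging, some fixed choice of the weights gives this event probability at least $p/2$. ∎

### C.3 Lower Bound in Theorem 4.1

SR satisfies (3) with $\alpha=c_0=1$ and $b=0$. Take $z^*=1/2$. For $t>0$, every random variable $O$ satisfies $\operatorname{Var}O\ge t^2\,\mathbb P(O=0)\,\mathbb P(O\ge t)$. The bound for $R\le c\sqrt d$ follows.

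Identity layers leave nonnegative integer vectors unchanged under SR. For large $d$ and $R>c\sqrt d$, we append them to the network of depth $\lfloor c\sqrt d\rfloor$, whose variance is already at least a constant times $d$. For bounded $d$, one fair bit passed through identity layers suffices. ∎

## D PROOF OF THEOREM 4.3

Constants in this appendix depend only on $B$ and $K$. Let $\sigma$ be the 1-Lipschitz activation. For $A\ge1$, we introduce two classes.

A function $f:\mathbb Z^d\to\mathbb R$ is in $\mathcal D(A)$ if each $q\in\mathbb Z^d$ has a nonnegative vector $m(q)$ with $\|m(q)\|\le1$ such that
$$|f(q+u)-f(q)|\le e^{A\|u\|^2}\sum_{i:\,u_i\ne0}m_i(q)\qquad\text{for all }u\in\mathbb Z^d.\tag{8}$$
This is a two-sided form of Talagrand's weighted Hamming condition, relaxed by a growth factor.

A function $F:\mathbb R^d\to\mathbb R$ is in $\mathcal P(A)$ if each $z\in\mathbb R^d$ has a matrix $M(z)\succeq0$ with $\operatorname{tr}M(z)\le1$ such that
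$$|F(z+w)-F(z)|\le Ae^{A\|w\|^2}\big(w^\top M(z)w\big)^{1/2}\qquad\text{for all }w\in\mathbb R^d.\tag{9}$$

**Lemma D.1 (Linear Map and Activation).** *If $F\in\mathcal P(A)$ and $\|W\|\le1$, then $f(q)=F(W\sigma(q)+b)$ is in $\mathcal D(2A)$.*

*Proof.* Let $M'=W^\top M(W\sigma(q)+b)\,W$ and $m_i(q)=\sqrt{M'_{ii}}$. Then $\|m(q)\|^2=\operatorname{tr}M'\le1$. The vector $v=\sigma(q+u)-\sigma(q)$ satisfies $|v_i|\le|u_i|$. By the triangle inequality for the seminorm defined by $M'$,
$$|f(q+u)-f(q)|\le Ae^{A\|u\|^2}\sum_im_i(q)|v_i|\le A\|u\|e^{A\|u\|^2}\sum_{i:\,u_i\ne0}m_i(q).$$
Finally, $A\|u\|\le e^{A\|u\|^2}$ for integer vectors $u$. ∎

**Lemma D.2 (Smooth Rounding).** *If $f\in\mathcal D(A)$, then $F(z)=\mathbb Ef(Q(z))$ is in $\mathcal P(e^{CA})$.*

*Proof.* Fix $z$, and let $q=Q(z)$. All expectations below are over $q$.

*Step 1: expansion of the law.* For all $t$ and $s$, we have $0\le\varphi(t+s)\le\varphi(t)+s\varphi'(t)+Ks^2/2$. Minimizing over $s$ gives $\varphi'^2\le2K\varphi$ (Glaeser, 1963). In particular, $\varphi'$ vanishes wherever $\varphi$ does.

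Put $J=2K(2B+1)$. The scores $s_j=\varphi'(z_j-q_j)/\varphi(z_j-q_j)$ are independent and satisfy
$$\mathbb Es_j=\sum_n\varphi'(z_j-n)=0,\qquad\mathbb Es_j^2\le J.$$
For $S\subseteq\{1,\dots,d\}$, it follows that
$$L^S_w:=\prod_{j\notin S}(1+w_js_j)\quad\text{satisfies}\quad\mathbb E(L_w^S)^2\le e^{J\|w\|^2}.\tag{10}$$

Define the remainders
$$e_j(n)=\varphi(z_j+w_j-n)-\varphi(z_j-n)-w_j\varphi'(z_j-n).$$
They sum to zero over $n$ and are bounded by $Kw_j^2/2$. They are nonzero for at most $2(2B+1)$ integers, all within $2B+|w_j|$ of $q_j$. Hence $\sum_n|e_j(n)|\le Jw_j^2/2$.

Expanding the product law of $Q(z+w)$ gives
$$F(z+w)=\mathbb E[f(q)L^\emptyset_w]+\sum_{S\ne\emptyset}T_S,$$
$$T_S=\mathbb E\Big[L^S_w\sum_{n\in\mathbb Z^S}\big(f(n,q_{S^c})-f(q)\big)\prod_{j\in S}e_j(n_j)\Big].$$
Subtracting $f(q)$ here changes nothing, because each $e_j$ has total mass zero.

*Step 2: the remainder terms.* Let $\bar m_i=(\mathbb Em_i(q)^2)^{1/2}$, so that $\|\bar m\|\le1$. Let $A_1=\frac J2e^{8AB^2}$. Apply (8), the bound $(2B+|w_j|)^2\le8B^2+2w_j^2$, and Cauchy–Schwarz with (10). This gives
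$$|T_S|\le e^{(J/2+2A)\|w\|^2}\prod_{j\in S}(A_1w_j^2)\ \sum_{i\in S}\bar m_i .$$
For fixed $i$, the sum of $\prod_{j\in S}(A_1w_j^2)$ over $S\ni i$ is at most $A_1w_i^2e^{A_1\|w\|^2}$. Also $\sum_i\bar m_iw_i^2\le\|w\|(\sum_i\bar m_i^2w_i^2)^{1/2}$. Therefore
$$\sum_{S\ne\emptyset}|T_S|\le A_1\|w\|\,e^{(J/2+2A+A_1)\|w\|^2}\Big(\sum_i\bar m_i^2w_i^2\Big)^{1/2}.\tag{11}$$

*Step 3: the main term.* Let $g_i(q)=\sum_n\varphi'(z_i-n)f(n,q_{-i})$, which does not depend on $q_i$. Integrating out $q_i$ and using $\mathbb Es_i=0$, we get
$$\frac d{dt}\mathbb E[fL^\emptyset_{tw}]=\sum_iw_i\,\mathbb E[fs_iL^{\{i\}}_{tw}]=\sum_iw_i\,\mathbb E[g_iL^{\{i\}}_{tw}]=\mathbb E[\langle w,g\rangle L^\emptyset_{tw}].$$
Integrating over $t\in[0,1]$ and applying Cauchy–Schwarz with (10) yields
$$|\mathbb E[fL^\emptyset_w]-F(z)|\le e^{J\|w\|^2/2}\big(w^\top\mathbb E[gg^\top]w\big)^{1/2}.\tag{12}$$
We may also subtract $f(q)$ inside the sum defining $g_i$. Since $\sum_n|\varphi'(z_i-n)|=\mathbb E|s_i|\le\sqrt J$, condition (8) gives $|g_i|\le\sqrt J\,e^{4AB^2}m_i(q)$. Thus $\operatorname{tr}\mathbb E[gg^\top]\le2A_1$.

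*Step 4: the quadratic form.* Set
$$M(z)=\tfrac12\operatorname{diag}(\bar m_i^2)+\frac1{4A_1}\mathbb E[gg^\top].$$
This matrix does not depend on $w$ and has trace at most one. Inequalities (11) and (12), with $\|w\|\le e^{\|w\|^2}$, give (9) with constant $e^{CA}$. ∎

*Proof of Theorem 4.3.* Let $f_r(q)$ be the expected output when the network is restarted with $Q(Z_r)=q$. Then $f_R(q)=\langle a,\sigma(q)\rangle$ is in $\mathcal D(1)$, with $m_i=|a_i|$. By Lemmas D.2 and D.1,
$$f_r\in\mathcal D(A^{(r)}),\qquad A^{(R)}=1,\qquad A^{(r-1)}=2e^{CA^{(r)}}.$$

Given $Z_r$, the coordinates of $q=Q(Z_r)$ are independent, and each ranges over an interval of length $2B$. By (8), fact (F3) applies to $f_r$ with $v=\exp(8B^2A^{(r)})$. Facts (F2) and (F1) now give
$$\mathsf v(\langle a,Y_R\rangle)\le C\sum_{r=1}^R\exp(8B^2A^{(r)}),$$
which does not depend on $d$. ∎

## E PROOF OF PROPOSITION 4.4

We move part of each Gaussian dither backwards through the weights, where it smooths the output of the preceding layer. Since $Y_0=0$, we may take $W_1=0$. With independent standard normal vectors $g_r,g'_r$, put
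$$\widetilde Y_r=Y_r+\varsigma g_r,\qquad\widetilde Z_r=W_r\widetilde Y_{r-1}+b_r+\varsigma(I-W_rW_r^\top)^{1/2}g'_r,\qquad Y_r=\sigma(Q_{\rm SR}(\widetilde Z_r)).$$
The difference $\widetilde Z_r-Z_r$ has law $N(0,\varsigma^2I)$ and is independent of $Y_1,\dots,Y_{r-1}$. So $(Y_r)$ is the dithered network, and $\widetilde Z_1,\widetilde Y_1,\dots,\widetilde Z_R,\widetilde Y_R$ is a Markov chain.

Averaging over a transition into $\widetilde Z_r$ does not increase Lipschitz constants. By (F4), a 1-Lipschitz function has proxy at most $\varsigma^2$ under such a transition.

Now consider a transition into $\widetilde Y_r$. Its coordinates are independent. Let $\mathsf n$ be the $N(0,\varsigma^2)$ density. If an input coordinate is $n+\theta$ with $n\in\mathbb Z$ and $0<\theta<1$, then the output coordinate has density
$$\pi(y)=(1-\theta)\,\mathsf n(y-\sigma(n))+\theta\,\mathsf n(y-\sigma(n+1)).$$
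The two centers are at most one apart, so $-(\log\pi)''\ge\varsigma^{-2}-\varsigma^{-4}/4\ge\frac34\varsigma^{-2}$. This also holds for $\theta=0$. By (F4), a 1-Lipschitz function has proxy at most $\frac43\varsigma^2$ under this transition.

It remains to bound the effect of this transition on Lipschitz constants. We have $\partial_\theta\pi=-\partial_y\Phi$, where $\Phi(y)=\int_{\sigma(n)}^{\sigma(n+1)}\mathsf n(y-t)\,dt$. If $t_0$ is the mean of $\pi$, the arithmetic–geometric mean inequality gives $\pi(y)\ge e^{-1/(8\varsigma^2)}\mathsf n(y-t_0)$. Moreover,
$$\int\frac{\mathsf n(y-t)^2}{\mathsf n(y-t_0)}\,dy=e^{(t-t_0)^2/\varsigma^2}.$$
By Cauchy–Schwarz in $t$, these facts give $\int\Phi^2/\pi\le\Lambda:=e^{9/(8\varsigma^2)}$.

For a Lipschitz function $f$, integration by parts gives
$$\partial_{z_j}\mathbb E[f(\widetilde Y_r)\mid\widetilde Z_r=z]=\mathbb E\big[\partial_jf(\widetilde Y_r)\,(\Phi/\pi)(\widetilde Y_{r,j})\ \big|\ \widetilde Z_r=z\big].$$
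The square of this quantity is at most $\Lambda\,\mathbb E[(\partial_jf)^2\mid\widetilde Z_r=z]$. The conditional mean is continuous across grid cells. Summing over $j$ therefore shows that the squared Lipschitz constant grows by a factor at most $\Lambda$.

Fact (F1), applied to the $2R$ transitions, gives
$$\mathsf v(\langle a,\widetilde Y_R\rangle)\le R\big(1+\tfrac43\big)\varsigma^2\Lambda^R .$$
By Jensen's inequality, $\mathsf v(\langle a,Y_R\rangle)\le\mathsf v(\langle a,\widetilde Y_R\rangle)$. The last assertion follows from $\frac73e^{9/8}<8$. ∎
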